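# OPTIMIZING INPUT DATA AND SIMULATION JOINTLY: THE EXACT ASYMPTOTIC COST OF A DISTRIBUTION-FREE COMPARISON OF TWO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies fixed-confidence ranking and selection (R&S) when both real-world input observations and simulation replications must be paid for. The input sources are independent with arbitrary distributions. Each simulator is an unknown, possibly noisy, map from a fixed number of user-supplied variates to a known bounded interval. For two solutions and any positive prices, we show that the least expected cost of selecting the better one with error probability $\alpha$ is $(1+o(1))\log(1/\alpha)/\Gamma$ as $\alpha\to0$, where $\Gamma$ is determined by a one-parameter family of convex programs. A single procedure attains this cost at every instance with a unique optimum. For more solutions, we obtain lower and upper bounds that differ only in whether the replications of the optimum are shared among comparisons. A three-solution example shows that the classical change-of-measure bound is then not always attainable.

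## 1 INTRODUCTION

A simulation study that supports a real-world decision has two expenses. Observations must be collected to learn the random inputs of the system, and replications must be run to learn how each design responds to those inputs. Neither can replace the other. A decision-maker who needs a statistical guarantee would therefore like to know the least total cost of that guarantee, and how to spend the budget.

Kim and Song (2022) study this question with Bayesian parametric input models. They derive the exponential rate at which the posterior preference of the most probable best converges, and balance it against simulation error on a finite parameter set. Song and Kim (2025) optimize a joint rate for finite parameter sets and prove consistency for continuous ones. Wu and Zhou (2019) and Xu et al. (2020) divide a fixed budget by central-limit approximations, and Ungredda et al. (2022) use the value of information. These allocations rely on known distribution families, and they do not determine the least cost over all valid procedures.

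Nonparametric methods have mostly addressed a given batch of data. Lam and Qian (2017) and Glynn and Lam (2018) construct asymptotically valid confidence intervals. Gonzalez-Hodar et al. (2025) construct an asymptotically valid confidence set for the best solution, provided that the number of replications grows faster than the data size.

The usual benchmark for fixed-confidence problems is the change-of-measure bound of Chernoff (1959), which Garivier and Kaufmann (2016) attain for exponential-family bandits. Ram and Ramdas (2026) and Degenne and Serré (2026) show that this bound can be loose in nonparametric models. For finitely many sampling options, they express the true constant as a limit over ever longer blocks of samples. Our problem has a continuum of options, one for each possible simulator input, and no assumed relation between the outputs at different inputs. It is not evident that such a problem has an explicit constant.

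We show that it does when there are two solutions. Assuming independent sources, bounded outputs and a fixed number of user-supplied variates per replication, Theorem 1 gives the exact asymptotic cost at every combination of data and simulation prices. No distribution family, smoothness or noise model is required. To our knowledge, this is the first matching pair of bounds for the joint cost in such a model. The optimal procedure does not resample. It places each observation in at most one input trace, controls which kinds of observations appear together, and replicates each trace a random number of times that depends on the outputs.

For three or more solutions, we do not determine the exact constant. Theorem 2 confines it between two programs that differ only in how the replications of the optimum are counted. Theorem 3 shows that the change-of-measure bound can fail with three solutions. Our error guarantee and lower bounds hold at finite $\alpha$, whereas the upper bounds are limits at a fixed instance. The procedure is designed to establish attainability, and we make no claim about its efficiency at moderate $\alpha$.

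Section 2 formulates the problem and Section 3 states the optimal cost. Section 4 constructs the basic experiment, which Section 5 turns into a sequential procedure. Section 6 presents the three-solution example. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

There are $L\ge1$ independent input data sources and $k\ge 2$ solutions. Source $\ell$ produces independent and identically distributed (i.i.d.) observations from an unknown distribution $P_\ell$ on $\mathbb R$. Vector-valued observations are covered through a Borel isomorphism.

One replication of Solution $i$ reads $T_{i\ell}$ variates of source $\ell$. We call this array a *trace*, and write $P^{(i)}=\bigotimes_\ell P_\ell^{\otimes T_{i\ell}}$ for its real-world distribution.

**Assumption 1** The integers $T_{i\ell}$ are finite and known. Solution $i$ can be run on any trace $z$. Given the past, its output has distribution $K_i(z)$, where $K_i$ is an unknown Markov kernel into $[0,1]$.

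The kernel represents any randomness internal to the simulator, and it may be deterministic. An *instance* is a collection $\nu=(P_1,\dots,P_L,K_1,\dots,K_k)$. The real-world performance of Solution $i$ is

$$y_i=\iint y\,K_i(z)(dy)\,P^{(i)}(dz).$$

At each step, a *procedure* takes one of three actions, based on the history and on its own randomization:

- it buys an observation from a source $\ell$ at price $c_\ell>0$;
- it runs a solution $i$ on a trace of its choice at price $s_i>0$;
- it stops and selects a solution.

Traces may be resampled from the data, generated from a fitted model, or chosen in any other way. If $M_\ell$ and $N_i$ count the observations and replications, then

$$\mathsf{Cost}=\sum_\ell c_\ell M_\ell+\sum_i s_iN_i .$$

A procedure is *$\alpha$-correct* if, at every instance, it selects a solution outside $\arg\min_i y_i$ with probability at most $\alpha$. We evaluate its cost at instances that satisfy the following.

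**Assumption 2** The optimum, $i_0=\arg\min_i y_i$, is unique.

Throughout, $0<\alpha<1/2$, and $\mathsf D$ denotes the Kullback-Leibler divergence. We write

$$I_\alpha=(1-2\alpha)\log\frac{1-\alpha}{\alpha}$$

for the divergence between the Bernoulli distributions with means $1-\alpha$ and $\alpha$. Note that $I_\alpha/\log(1/\alpha)\to1$ as $\alpha\to0$.

## 3 THE OPTIMAL COST OF SELECTION

Fix a rival $j\ne i_0$. Convert the outputs of the two solutions into *scores* by $u_{i_0}(y)=1-y$ and $u_j(y)=y$. The mean scores sum to $1+y_j-y_{i_0}$, so eliminating $j$ amounts to showing that this sum exceeds one. Let $h_i(z)$ be the mean score on trace $z$.

Consider an adversary who may change the instance, as long as no action reveals more than $\gamma$ units of divergence per unit of cost. On trace $z$, the adversary can lower the mean score to

$$g_{i,\gamma}(z)=\inf\Big\{\int u_i\,dK' : \mathsf D(K_i(z)\|K')\le\gamma s_i\Big\}. \tag{1}$$

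The adversary can also reweight each $P_\ell$ by a positive function $w_\ell$. For a trace $z=(z_{\ell t})$ of Solution $i$, let $W_i(z)=\prod_{\ell,t}w_\ell(z_{\ell t})$. Define

$$V_j(\gamma)=\inf_{w}\ \sum_{i\in\{i_0,j\}}\int W_i\,g_{i,\gamma}\,dP^{(i)}\quad\text{subject to}\quad \int w_\ell\,dP_\ell\le1,\ \ -\!\int\log w_\ell\,dP_\ell\le\gamma c_\ell\ \ \forall\ell, \tag{2}$$

and

$$\Gamma_j=\inf\{\gamma>0:V_j(\gamma)<1\}. \tag{3}$$

The weights in (2) may integrate to less than one. The missing mass stands for an input value that the procedure never tries, on which both scores are zero.

This feature makes (2) convex in $\log w$: it is a geometric program (Boyd and Vandenberghe 2004). In contrast, worst-case analysis of a given simulator over i.i.d. input models is nonconvex in general (Ghosh and Lam 2019).

Lemma 1 collects the basic properties of these quantities. Part (a) is a known duality (Honda and Takemura 2010; Van Parys et al. 2021).

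**Lemma 1** Suppose Assumptions 1 and 2 hold, and let $\gamma>0$.

(a) If $U$ is the score of a replication of Solution $i$ on $z$, then

$$g_{i,\gamma}(z)=\sup_{a>0}\big\{\exp(\mathrm E\log(a+U)-\gamma s_i)-a\big\}. \tag{4}$$

(b) For every $\epsilon>0$, there is a Markov kernel $K_i'$ such that, for all $z$, $\mathsf D(K_i(z)\|K_i'(z))\le\gamma s_i$ and the mean score of $K_i'(z)$ is at most $g_{i,\gamma}(z)+\epsilon$.

(c) $V_j$ is nonincreasing, $0<\Gamma_j<\infty$, and $V_j(\gamma)>1$ whenever $\gamma<\Gamma_j$.

For example, a deterministic simulator has $g_{i,\gamma}=e^{-\gamma s_i}h_i$. We can now state the main result.

**Theorem 1** Suppose Assumption 1 holds and $k=2$. At every instance satisfying Assumption 2, with $\Gamma=\Gamma_j$ for the single rival $j$, every $\alpha$-correct procedure satisfies

$$\mathrm E[\mathsf{Cost}]\ge I_\alpha/\Gamma .$$

Algorithm 2 in Section 5, which knows only $\alpha$, the prices and the $T_{i\ell}$, is $\alpha$-correct. At every such instance, it satisfies

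$$\lim_{\alpha\to0}\frac{\mathrm E[\mathsf{Cost}]}{\log(1/\alpha)}=\frac1\Gamma .$$

The two expenses thus enter the answer in different ways. The simulation price and the simulation noise act trace by trace, replacing $h_i$ with $g_{i,\gamma}$. The data prices set the size of the neighborhood in (2).

For general $k$, regard $\Gamma_j$ as a function of the price vector $\mathbf c=(c_1,\dots,c_L,s_{i_0},s_j)$. The allocations that pass the two-solution bound at all prices form the convex set

$$\mathscr R_j=\big\{\mathbf x\in\mathbb R_+^{L+2}:\ \mathbf c^\top\mathbf x\ge1/\Gamma_j(\mathbf c)\text{ for all strictly positive }\mathbf c\big\}.$$

With $\mathbf m=(m_1,\dots,m_L)$, define

$$\underline C=\inf\Big\{\sum_\ell c_\ell m_\ell+\sum_i s_in_i:\ (\mathbf m,n_{i_0},n_j)\in\mathscr R_j\ \ \forall j\ne i_0\Big\},$$

$$\overline C=\inf\Big\{\sum_\ell c_\ell m_\ell+\sum_{j\ne i_0}(s_{i_0}n_{0j}+s_jn_j):\ (\mathbf m,n_{0j},n_j)\in\mathscr R_j\ \ \forall j\ne i_0\Big\}.$$

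**Theorem 2** Suppose Assumptions 1 and 2 hold. Every $\alpha$-correct procedure satisfies $\mathrm E[\mathsf{Cost}]\ge\underline C\,I_\alpha$. Algorithm 2 is $\alpha$-correct and satisfies $\limsup_{\alpha\to0}\mathrm E[\mathsf{Cost}]/\log(1/\alpha)\le\overline C$.

Both programs pay only once for the input data. They differ in that $\overline C$ buys separate replications of $i_0$ for each comparison. In particular, $\overline C$ is at most the value of $\underline C$ with the single price $s_{i_0}$ multiplied by $k-1$.

## 4 TURNING DATA AND REPLICATIONS INTO EVIDENCE

This section constructs an experiment that tests whether a candidate solution is better than a rival. The candidate's score is $1-y$ and the rival's is $y$. The experiment produces an *e-value*, that is, a nonnegative statistic whose mean is at most one if the claim is false (Ramdas and Wang 2025).

### 4.1 Replication Rule

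A *replication rule* is a triple $\rho=(a,b,\bar n)$, where $a,b>0$ are rational and $\bar n\ge0$ is an integer. The rule runs one solution repeatedly on one trace. After observing score $U_t$, it halts with probability $U_t/(a+U_t)$. If it halts at replication $N\le\bar n$, it reports

$$\widehat h=b\prod_{t=1}^N\frac{a+U_t}{a+b}. \tag{5}$$

Otherwise, it quits after $N=\bar n$ replications and reports $\widehat h=0$. The rule combines two classical devices: inverse sampling (Haldane 1945) and random truncation of a geometric series (Forsythe and Leibler 1950).

**Lemma 2** Under Assumption 1, every rule satisfies $\mathrm E\widehat h\le h_i(z)$ on every trace $z$. Moreover, for any $\epsilon,\gamma>0$, the function

$$\phi_i(z,\rho)=\mathrm E\log(\epsilon+\widehat h)-\gamma s_i\,\mathrm EN$$

satisfies $\sup_\rho\exp\phi_i(z,\rho)\ge g_{i,\gamma}(z)$.

Hence, the value (1) that the adversary can enforce can also be earned by the experimenter, net of the charge for replications.

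### 4.2 Assembling Traces from the Data

The *grid of level $n$* partitions $\mathbb R$ into *cells*: the dyadic intervals of length $2^{-n}$ in $[-n,n)$ and the two remaining half-lines. A *type* $A$ specifies one of the two solutions, $i(A)$, and a cell for each coordinate of its trace. Let $n_{\ell B}(A)$ be the number of source-$\ell$ coordinates that $A$ assigns to cell $B$.

A *plan* for a candidate and a rival consists of:

- a grid and a rational $\epsilon>0$;
- a data size $m_\ell\ge1$ for each source;
- a count $r_A\ge0$ and a replication rule $\rho_A$ for each type.

Write $r=\sum_Ar_A$, $o_{\ell B}=\sum_Ar_An_{\ell B}(A)$ and $o_\ell=\sum_Bo_{\ell B}$. We require $o_\ell\le m_\ell$. There are countably many plans. Below, $(m)_o=m(m-1)\cdots(m-o+1)$.

**Algorithm 1** Executing a Plan

1. Take $m_\ell$ observations from each source $\ell$, and let $m_{\ell B}$ be the number in cell $B$.
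2. If $m_{\ell B}<o_{\ell B}$ for some $(\ell,B)$, set $\mathcal E=0$ and go to Step 5.
3. Build $r_A$ traces of each type $A$. Fill each coordinate with the earliest unused observation from the required source and cell.
4. Apply $\rho_A$ to each trace of type $A$. From the reports $\widehat h_1,\dots,\widehat h_r$, compute
$$\mathcal E=\frac{r!}{\prod_Ar_A!}\ \prod_\ell\frac{\prod_B(m_{\ell B})_{o_{\ell B}}}{(m_\ell)_{o_\ell}}\ \prod_{e=1}^r\frac{\epsilon+\widehat h_e}{1+2\epsilon}. \tag{6}$$
5. Return $X=\log\{(1+\mathcal E)/2\}$.

The assembled traces need not resemble real-world traces. The combinatorial factors in (6) are importance weights that correct for this. In effect, $\mathcal E$ estimates part of a U-statistic of products over disjoint traces. Related symmetric-polynomial e-values appear in Ming et al. (2026).

**Lemma 3** Under Assumption 1, for every plan, $X$ and the cost are bounded by known constants. If the candidate is not strictly better than the rival, then $\mathrm E[e^X]\le1$.

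Validity holds for any grid, so the discretization introduces no model error. The grid affects only efficiency, and the next result shows that the loss can be made arbitrarily small.

**Proposition 1** Suppose Assumptions 1 and 2 hold. For every $j\ne i_0$, all positive prices and every $0<\gamma<\Gamma_j$, there is a plan with candidate $i_0$ and rival $j$ such that $\mathrm E[X]$ exceeds $\gamma$ times the expected cost of the plan.

The proof reads this plan off the Karush-Kuhn-Tucker (KKT) conditions of a discretized version of (2). The data sizes are asymptotically proportional to the multipliers of the divergence constraints. The count of each type is proportional to that type's contribution to the optimal objective value.

## 5 SEQUENTIAL DATA COLLECTION AND SIMULATION

A *round* $\sigma$ consists of a candidate $i$ and, for each $j\ne i$, a nonempty finite list of plans with candidate $i$ and rival $j$. From each source, the round buys as many fresh observations as the most demanding list needs. Plans within a list use disjoint portions of these data, while different lists share them.

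The round returns $X^j$, the sum of the values returned by list $j$, for each $j\ne i$. By Lemma 3 and independence, $\mathrm E\exp(X^j)\le1$ whenever $y_j\le y_i$. The *efficiency* of the round is

$$\mathrm{eff}(\sigma)=\frac{\min_{j\ne i}\mathrm E[X^j]}{\mathrm E[\text{cost of }\sigma]}.$$

Enumerate the rounds as $\sigma_1,\sigma_2,\dots$. Each has a known constant $H(\sigma)\ge1$ such that its cost lies in $[1/H(\sigma),H(\sigma)]$ and all $|X^j|\le H(\sigma)$. Algorithm 2 learns an efficient round while spending a vanishing fraction of its budget on learning.

**Algorithm 2** Sequential Selection

1. Set $S_{ij}=0$ for all $i\ne j$. Whenever a round with candidate $i$ is executed, add $X^j$ to $S_{ij}$ for every $j\ne i$.
2. For phases $n=3,4,\dots$, perform Steps 3–5. Call $\sigma_l$ *eligible* if $l\le\log n$ and $H(\sigma_l)\le\log n$. Skip the phase if no round is eligible.
3. Execute each eligible round $n$ times. Estimate its efficiency by replacing expectations with sample means.
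4. Take the round with the largest estimate, and let $\bar c$ be its sample mean cost. Execute it $\lceil n^2/\bar c\rceil$ more times.
5. If $\min_{j\ne i}S_{ij}\ge\log(k/\alpha)$ for some $i$, stop and select such an $i$.

**Proposition 2** Under Assumption 1, Algorithm 2 is $\alpha$-correct. If Assumption 2 also holds, then $\limsup_{\alpha\to0}\mathrm E[\mathsf{Cost}]/\log(1/\alpha)\le1/\mathrm{eff}(\sigma)$ for every round with $\mathrm{eff}(\sigma)>0$.

## 6 A THREE-SOLUTION EXAMPLE

In classical R&S, a replication of the best solution serves all comparisons at once, which suggests that $\underline C$ should be attainable. Under input uncertainty, however, it also matters which observation is replicated next, and two comparisons can disagree about this choice.

**Theorem 3** There are positive prices and an instance satisfying Assumptions 1 and 2, with $k=3$, $L=1$, $T_{i1}=1$ for all $i$, and $i_0=1$, for which the following hold.

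(a) Some allocation $(m,n_1,n_2,n_3)$ of cost less than $2$ satisfies the change-of-measure constraint

$$m\,\mathsf D(P_1\|Q)+\sum_{i=1}^3n_i\int\mathsf D(K_i(z)\|K_i'(z))\,P_1(dz)\ge1 \tag{7}$$

against every instance $(Q,K_1',K_2',K_3')$ in which Solution 1 is not optimal. In particular, $\underline C<2$.

(b) Every $\alpha$-correct procedure satisfies $\mathrm E[\mathsf{Cost}]\ge2I_\alpha$.

The outputs in this example do not depend on the input at all. The additional cost arises because a valid procedure must rule out hidden differences among its observations. A formula for general $k$ would have to account for this effect, and we leave it open.

## A APPENDIX: PROOFS

We use the variational inequality

$$\int f\,d\mu-\log\int e^f\,d\mu'\le\mathsf D(\mu\|\mu'), \tag{8}$$

which holds for probability measures $\mu,\mu'$ and any $f$ that is $\mu$-integrable and bounded above.

### A.1 Proof of Lemma 1

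*Parts (a) and (b).* Let $G(a)=\exp\mathrm E\log(a+U)$, and let $g^\circ$ be the right side of (4). Inequality (8) with $f=\log(a+u_i)$ gives $g_{i,\gamma}(z)\ge g^\circ$.

For the converse, put $\omega_a=e^{-\gamma s_i}G(a)/(a+U)$. The mean $\mathrm E\omega_a$ is measurable in $z$, is continuous in $a>0$, and tends to $e^{-\gamma s_i}<1$ as $a\to\infty$. Let $a=a(z)$ be the least $a\ge\epsilon$ with $\mathrm E\omega_a\le1$. This is a measurable function of $z$, and either $a=\epsilon$ or $\mathrm E\omega_a=1$.

Let $K_i'(z)$ be $\omega_aK_i(z)$ plus mass $1-\mathrm E\omega_a$ at the output with score zero. Then $\mathsf D(K_i(z)\|K_i'(z))\le-\mathrm E\log\omega_a=\gamma s_i$. Its mean score is

$$\mathrm E[\omega_aU]=e^{-\gamma s_i}G(a)-a+a(1-\mathrm E\omega_a)\le g^\circ+\epsilon .$$

This proves (a) and (b). Restricting (4) to rational $a$ shows that $g_{i,\gamma}$ is measurable.

*Part (c).* Formula (4) gives $g_{i,\gamma+t}\le e^{-ts_i}g_{i,\gamma}$ for $t>0$. The feasible set of (2) grows with $\gamma$, so

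$$V_j(\gamma+t)\le e^{-t\min_is_i}\,V_j(\gamma).$$

Hence $V_j$ is nonincreasing, $\Gamma_j<\infty$, and $V_j>1$ on $(0,\Gamma_j)$.

Pinsker's inequality gives $g_{i,\gamma}\ge h_i-\sqrt{\gamma s_i/2}$. Applied to $P_\ell$ and $w_\ell P_\ell$, with the missing mass placed on a $P_\ell$-null point, it also gives $\int(1-w_\ell)_+dP_\ell\le\sqrt{\gamma c_\ell/2}$. Since $W_i(z)\ge1-\sum_{\ell,t}(1-w_\ell(z_{\ell t}))_+$, we obtain

$$V_j(\gamma)\ge1+y_j-y_{i_0}-O(\sqrt\gamma).$$

Thus $\Gamma_j>0$. ∎

### A.2 Lower Bounds in Theorems 1 and 2

We may assume that the expected cost at $\nu$ is finite, so that the procedure stops almost surely. An *environment* is any rule that specifies the distribution of each response given the history and the current action. If the procedure selects $i_0$ with probability at most $\alpha$ in an environment $\mathcal H$, then

$$I_\alpha\le\mathrm E_\nu\sum_{\text{steps}}\mathsf D\big(\text{response law under }\nu\ \big\|\ \text{response law under }\mathcal H\big). \tag{9}$$

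This is the standard argument of Kaufmann et al. (2016, Lemma 1). By the chain rule, the right side bounds the divergence between the laws of the first $t$ steps. Apply the data-processing inequality to the event that $i_0$ is selected by step $t$, and let $t\to\infty$.

Fix $j\ne i_0$, any positive price vector $\mathbf c$, and $\gamma>\Gamma_j(\mathbf c)$. Choose $\epsilon>0$ and a feasible $w$ in (2) with objective value below $1-2\epsilon$.

Under $\nu$, the expected number of submitted trace coordinates that fall in a Borel set is a finite measure on $\mathbb R$. This measure and the $P_\ell$ have countably many atoms in total. Let $\partial$ be a point that is not one of them.

Define an instance $\nu'$ as follows. Its input distributions are

$$Q_\ell=w_\ell P_\ell+\Big(1-\int w_\ell\,dP_\ell\Big)\delta_\partial .$$

Solutions $i_0$ and $j$ have score zero on traces containing $\partial$, and use the kernels of Lemma 1(b) on all other traces. The remaining kernels are unchanged.

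Under $\nu'$, the two mean scores sum to at most $\sum_i\int W_i(g_{i,\gamma}+\epsilon)\,dP^{(i)}<1$. Therefore, $j$ is strictly better than $i_0$, and (9) applies with $\mathcal H=\nu'$.

An observation from source $\ell$ contributes at most $\gamma c_\ell$ to (9). Under $\nu$, almost surely no submitted trace contains $\partial$, so a replication of $i\in\{i_0,j\}$ contributes at most $\gamma s_i$. Other replications contribute zero. Letting $\gamma\downarrow\Gamma_j(\mathbf c)$ gives

$$\mathbf c^\top(\mathrm EM_1,\dots,\mathrm EM_L,\mathrm EN_{i_0},\mathrm EN_j)\ge I_\alpha/\Gamma_j(\mathbf c).$$

For $k=2$, this is the bound in Theorem 1. Since $\mathbf c$ was arbitrary, the vector of expected counts divided by $I_\alpha$ lies in $\mathscr R_j$ for every $j$. This gives the bound in Theorem 2. ∎

### A.3 Proofs of Lemmas 2 and 3

*Lemma 2.* Multiply each factor of (5) by the probability of the decision made after it. A replication followed by continuation contributes $a/(a+b)$, and one followed by halting contributes $U_t/(a+b)$. Therefore,

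$$\mathrm E\widehat h=b\sum_{n=1}^{\bar n}\Big(\frac a{a+b}\Big)^{n-1}\frac{h_i(z)}{a+b}\le h_i(z).$$

For the second claim, we may assume $g_{i,\gamma}(z)>0$. Fix a rational $b\in(0,g_{i,\gamma}(z))$. By (4), some rational $a>0$ satisfies $\mathrm E\log\{(a+U)/(a+b)\}\ge\gamma s_i$.

First omit the cap $\bar n$. As $h_i(z)>0$, the number $N$ is geometric with a finite mean. Wald's identity gives

$$\mathrm E\log\widehat h\ge\log b+\gamma s_i\,\mathrm EN .$$

Imposing the cap can only decrease $N$. As $\bar n\to\infty$, the capped value of $\log(\epsilon+\widehat h)$ increases to the uncapped one. By monotone convergence, $\sup_\rho\phi_i(z,\rho)\ge\log b$. Let $b\uparrow g_{i,\gamma}(z)$. ∎

*Lemma 3.* Boundedness follows from the caps and from $X\ge-\log2$.

Let $p_{\ell B}=P_\ell(B)$ and $p^A=\prod_{\ell,B}p_{\ell B}^{n_{\ell B}(A)}$. Let $\bar h_A$ be the mean score of a real-world trace conditioned to have type $A$, with $\bar h_A=0$ if $p^A=0$.

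Condition on the cells of all observations. If Step 3 is reached, the assembled traces are independent, and each has the real-world distribution conditioned on its type. By Lemma 2, the conditional mean of $\prod_e(\epsilon+\widehat h_e)$ is at most $\prod_A(\epsilon+\bar h_A)^{r_A}$. If Step 3 is not reached, a falling factorial in (6) is zero.

The factorial moments of the multinomial distribution are

$$\mathrm E\prod_B(m_{\ell B})_{o_{\ell B}}=(m_\ell)_{o_\ell}\prod_Bp_{\ell B}^{o_{\ell B}} .$$

Thus, for candidate $i$ and rival $j$, the multinomial theorem gives

$$\mathrm E[\mathcal E]\le\frac{r!}{\prod_Ar_A!}\prod_A\Big(\frac{p^A(\epsilon+\bar h_A)}{1+2\epsilon}\Big)^{r_A}\le\Big(\frac{\sum_Ap^A(\epsilon+\bar h_A)}{1+2\epsilon}\Big)^r=\Big(\frac{1+2\epsilon+y_j-y_i}{1+2\epsilon}\Big)^r .$$

If $y_j\le y_i$, this is at most one, and so is $\mathrm E[e^X]=(1+\mathrm E\mathcal E)/2$. ∎

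### A.4 Proof of Proposition 1

*Step 1: choosing the grid and the rules.* Fix $\gamma'\in(\gamma,\Gamma_j)$. By Lemma 1(c), there is a rational $\epsilon>0$ with $V_j(\gamma')>1+3\epsilon$. Choose $M\ge1$ with $1/M\le(\gamma'-\gamma)\min_\ell c_\ell$, and let $T=\max_i\sum_\ell T_{i\ell}$.

Enumerate the replication rules. On the grid of level $n$, give each type $A$ of positive probability the rule $\rho_A$ that maximizes $\mathrm E[\phi_{i(A)}(Z,\rho)\mid A]$ among the first $n$ rules. Here $Z$ is a real-world trace. Put

$$\tilde g_A=\exp\mathrm E[\phi_{i(A)}(Z,\rho_A)\mid A],$$

and let $\tilde g_{i,n}$ be the step function with these values.

The grids are nested and generate the Borel sets, and each $\phi_i(\cdot,\rho)$ is bounded. Martingale convergence, applied to each rule, and Lemma 2 yield

$$\liminf_n\tilde g_{i,n}\ge\sup_\rho e^{\phi_i(\cdot,\rho)}\ge g_{i,\gamma}\qquad P^{(i)}\text{-almost surely}.$$

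By dominated convergence, we can fix $n$ such that

$$M^T\sum_{i\in\{i_0,j\}}\int(g_{i,\gamma}-\tilde g_{i,n})_+\,dP^{(i)}\le\epsilon. \tag{10}$$

From now on, we ignore cells of probability zero and set $r_A=0$ for types that involve them.

*Step 2: a finite program.* For a positive vector $q=(q_{\ell B})$, let $q^A=\prod_{\ell,B}q_{\ell B}^{n_{\ell B}(A)}$. Consider

$$\min\ F(q)=\sum_A\tilde g_Aq^A\quad\text{subject to}\quad\sum_Bq_{\ell B}\le1,\quad D_\ell(q)=\sum_Bp_{\ell B}\log\frac{p_{\ell B}}{q_{\ell B}}\le\gamma c_\ell\quad\forall\ell. \tag{11}$$

The feasible set is compact and contains $p$. Let $q$ be a minimizer.

Set $w_\ell=q_{\ell B}/p_{\ell B}$ on cell $B$, and let $w_\ell'=\min(w_\ell,M)$. Since $-\log w'_\ell\le-\log w_\ell+w_\ell/M$, the weights $w'$ are feasible in (2) at $\gamma'$. Their products satisfy $W_i'\le\min(W_i,M^T)$. Using (10) and $g_{i,\gamma}\ge g_{i,\gamma'}$, we get

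$$F(q)\ge\sum_i\int W_i'\,\tilde g_{i,n}\,dP^{(i)}\ge V_j(\gamma')-\epsilon>1+2\epsilon. \tag{12}$$

In the variables $\log q_{\ell B}$, minimizing $\log F$ under the constraints of (11) is a smooth convex program. The point $e^{-\eta}p$ is strictly feasible for small $\eta>0$, so the KKT conditions hold.

Put $R_A=\tilde g_Aq^A/F(q)$, so that $\sum_AR_A=1$. There are then multipliers $\mu_\ell,\lambda_\ell\ge0$ with

$$\sum_AR_An_{\ell B}(A)=\mu_\ell p_{\ell B}-\lambda_\ell q_{\ell B},\qquad\lambda_\ell\Big(1-\sum_Bq_{\ell B}\Big)=0,\qquad\mu_\ell D_\ell(q)=\gamma c_\ell\mu_\ell. \tag{13}$$

*Step 3: the plan.* For a large integer $t$, take $r_A=\lfloor tR_A\rfloor$ and $m_\ell=\lceil t\mu_\ell+t^{2/3}\rceil$. By (13), $o_{\ell B}\le t\mu_\ell p_{\ell B}$, so this is a plan.

The count $m_{\ell B}$ has mean at least $o_{\ell B}+t^{2/3}p_{\ell B}$ and variance $O(t)$. Hence Algorithm 1 reaches its Step 3 with probability tending to one. Moreover, in probability,

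$$m_{\ell B}/t\to\mu_\ell p_{\ell B},\qquad(m_{\ell B}-o_{\ell B})/t\to\lambda_\ell q_{\ell B}.$$

Let $\bar N_A$ be the mean number of replications on a trace of type $A$. The expected cost of the plan is at most $t\kappa+o(t)$, where

$$\kappa=\sum_\ell c_\ell\mu_\ell+\sum_AR_As_{i(A)}\bar N_A .$$

*Step 4: the evidence.* We find the limit in probability of $t^{-1}\log$ of each factor in (6).

By Stirling's formula, the first factor contributes $-\sum_AR_A\log R_A$.

The factor of source $\ell$ equals

$$\frac{(m_\ell-o_\ell)!}{\prod_B(m_{\ell B}-o_{\ell B})!}\Big/\frac{m_\ell!}{\prod_Bm_{\ell B}!}.$$

It contributes $\mu_\ell\sum_Bp_{\ell B}\log p_{\ell B}-\lambda_\ell\sum_Bq_{\ell B}\log q_{\ell B}$. Here we used that $\sum_Bq_{\ell B}=1$ if $\lambda_\ell>0$.

The traces are conditionally independent, as in the proof of Lemma 3. By the law of large numbers and the definition of $\tilde g_A$, the last factor contributes

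$$\sum_AR_A\big(\log\tilde g_A+\gamma s_{i(A)}\bar N_A\big)-\log(1+2\epsilon).$$

The first equation in (13) gives

$$\sum_AR_A\log\frac{\tilde g_A}{R_A}=\log F(q)-\sum_{\ell,B}(\mu_\ell p_{\ell B}-\lambda_\ell q_{\ell B})\log q_{\ell B}.$$

When the contributions are added, the terms in $\lambda_\ell$ cancel. By the last equation in (13),

$$\frac{\log\mathcal E}t\to\log\frac{F(q)}{1+2\epsilon}+\sum_\ell\mu_\ell D_\ell(q)+\gamma\sum_AR_As_{i(A)}\bar N_A=\log\frac{F(q)}{1+2\epsilon}+\gamma\kappa .$$

This limit exceeds $\gamma\kappa$ by (12). Finally, $X\ge\max(0,\log\mathcal E)-\log2$, so $\liminf_t\mathrm E[X]/t>\gamma\kappa$. Any sufficiently large $t$ proves the proposition. ∎

### A.5 Proof of Proposition 2

*Correctness.* Each round is chosen from the past and uses fresh data. Hence $\exp(S_{ij})$ is a nonnegative supermartingale starting at one whenever $y_j\le y_i$. If $i$ is not optimal, take $j$ with $y_j<y_i$. By Ville's maximal inequality, $S_{ij}$ ever reaches $\log(k/\alpha)$ with probability at most $\alpha/k$. Sum over $i$.

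*Cost.* Fix $0<\beta<\mathrm{eff}(\sigma)$, and write $x=\log(k/\alpha)$. Imagine that the phases continue forever; their law does not depend on $\alpha$.

Call phase $n$ *good* if every sample mean of a cost or of an $X^j$, computed separately for Steps 3 and 4, is within $n^{-1/4}$ of its expectation. There are at most $k(1+\log n)$ such means. Each averages at least $n$ conditionally i.i.d. variables bounded in absolute value by $\log n$. By Hoeffding's inequality, phase $n$ fails to be good with probability at most

$$2k(1+\log n)\exp\{-\sqrt n/(2\log^2n)\}.$$

The index of the last phase that is not good therefore has finite moments of all orders.

In a good phase, all efficiency estimates have error $O(n^{-1/4}\log^3n)$. For large $n$, the round $\sigma$ is eligible, so the chosen round has efficiency at least $\mathrm{eff}(\sigma)-o(1)>0$. Its candidate must be $i_0$, because any other candidate has $\mathrm E[X^{i_0}]\le0$ by Jensen's inequality.

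In such a phase, Step 4 costs $(1+o(1))n^2$ and raises each $S_{i_0j}$ by at least $(\mathrm{eff}(\sigma)-o(1))n^2$. Step 3 costs at most $n\log^2n$ and changes each $S_{i_0j}$ by at most that amount. Thus there is a deterministic $n_0$ such that every good phase $n\ge n_0$ costs between $n^2/2$ and $2n^2$, and raises each $S_{i_0j}$ by at least $\beta$ times its cost.

Let $n_*$ be the larger of $n_0$ and the index of the last phase that is not good. Every phase $n$ has cost and increments of order at most $n^3$. The first $n_*$ phases therefore contribute $O(n_*^4)$ to the cost and to each $|S_{i_0j}|$.

Suppose the procedure is still running after phase $n\ge n_*$. Then some $S_{i_0j}$ is below $x$, so phases $n_*+1,\dots,n$ cost at most $x/\beta+O(n_*^4)$ in total. This implies $n^3=O(x+n_*^4)$, and phase $n+1$ costs $O(x^{2/3}+n_*^4)$. Consequently,

$$\mathsf{Cost}\le x/\beta+O(x^{2/3}+n_*^4).$$

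Take expectations, let $\alpha\to0$, and then let $\beta\uparrow\mathrm{eff}(\sigma)$. ∎

### A.6 Upper Bounds in Theorems 1 and 2

For $k=2$, a single plan is a round. Proposition 1 supplies rounds with efficiency above any $\gamma<\Gamma$. Proposition 2 and the lower bound then complete the proof of Theorem 1.

For general $k$, consider plans $\pi$ with candidate $i_0$ and rival $j$. Let $\Delta(\pi)=\mathrm E[X]$, and let $\mathbf x(\pi)\in\mathbb R_+^{L+2}$ be the vector of data sizes and expected replication counts. Let $\mathscr A_j$ be the closure of the set of vectors that dominate a convex combination of points $\mathbf x(\pi)/\Delta(\pi)$ with $\Delta(\pi)>0$. By Proposition 1,

$$\inf_{\mathbf x'\in\mathscr A_j}\mathbf c^\top\mathbf x'\le1/\Gamma_j(\mathbf c)\qquad\text{for all strictly positive }\mathbf c .$$

We claim that $\mathscr R_j\subseteq\mathscr A_j$. If $\mathbf x\notin\mathscr A_j$, strict separation gives a vector $\mathbf c$ with $\mathbf c^\top\mathbf x<\inf_{\mathscr A_j}\mathbf c^\top\mathbf x'$. This vector is nonnegative because $\mathscr A_j$ is closed upward. Since $\mathscr A_j\subseteq\mathbb R_+^{L+2}$, the inequality persists when $\mathbf c$ is increased slightly to be strictly positive. Hence $\mathbf x\notin\mathscr R_j$.

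Now take a feasible point of the program for $\overline C$, with objective value $C$, and let $\eta>0$. For each $j$, there are convex weights $\theta_\pi$ on finitely many plans such that

$$\sum_\pi\theta_\pi\,\mathbf x(\pi)/\Delta(\pi)\le(\mathbf m,n_{0j},n_j)+\eta\mathbf 1 .$$

Let list $j$ contain $\lceil t\theta_\pi/\Delta(\pi)\rceil$ copies of $\pi$. The resulting round has $\mathrm E[X^j]\ge t$ for all $j$. Because the lists share their data, its expected cost is at most $t(C+O(\eta))+O(1)$. Letting $t\to\infty$ and $\eta\to0$ shows that $\sup_\sigma\mathrm{eff}(\sigma)\ge1/\overline C$. Proposition 2 completes the proof of Theorem 2. ∎

### A.7 Proof of Theorem 3

*The instance.* Let $P_1$ be uniform on $[0,1]$. On every trace, the output of Solution 1 is uniform on $\{0,\frac12,1\}$. Its score has the same distribution, which we denote by $K$. On these three scores, define

$$K_2^*=(15,12,10)/37,\qquad K_3^*=(28,24,21)/73 .$$

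Their means are $g_2=16/37$ and $g_3=33/73$. With $a_2=2$ and $a_3=3$, they satisfy

$$(a_j+u)K_j^*(u)=(a_j+g_j)K(u). \tag{14}$$

Let $\kappa_j=\mathsf D(K\|K_j^*)$, so that $\kappa_2\approx0.0138$ and $\kappa_3\approx0.0069$. Put $n_1=20$ and, for $j=2,3$,

$$\mu_j=\frac{n_1}{a_j+g_j},\qquad n_j=\mu_j(1-g_j),\qquad s_j=\frac{1-n_1\kappa_j}{n_j},\qquad y_j=(1-g_j)e^{s_j}.$$

Solution $j$ has price $s_j>0$ and always outputs $y_j$. Since $y_2\approx0.66$ and $y_3\approx0.72$, Solution 1 is optimal. Set $m=\max(\mu_2,\mu_3)$, which is less than $n_1$.

The data price $c\in(0,\kappa_2+\kappa_3)$ is chosen below, and $s_1=\kappa_2+\kappa_3-c$. The allocation $(m,n_1,n_2,n_3)$ then costs $2-c(n_1-m)<2$.

*Part (a).* Consider an instance in which Solution $j$ is better than Solution 1. At trace $z$, let $h_1,h_j$ be the mean scores in that instance, and let $d_1,d_j$ be the corresponding divergences in (7). We may assume that the left side of (7) is finite.

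The new kernel of Solution $j$ puts mass $e^{-d_j}$ on $y_j$, so $h_j\ge(1-g_j)e^{s_j-d_j}$.

Let $\omega(u)$ be the new probability of score $u$ for Solution 1, divided by $K_j^*(u)$. Use (14), and apply Jensen's inequality separately to the terms in $a_j$ and in $u$. This gives

$$(a_j+g_j)(\kappa_j-d_1)=\sum_uK_j^*(u)(a_j+u)\log\omega(u)\le g_j\log(h_1/g_j).$$

By concavity of the logarithm,

$$\log(h_1+h_j)\ge g_j\log\frac{h_1}{g_j}+(1-g_j)\log\frac{h_j}{1-g_j}\ge\frac{1-n_1d_1-n_jd_j}{\mu_j}.$$

Since $\int(h_1+h_j)\,dQ\le1$, inequality (8) gives $\int\log(h_1+h_j)\,dP_1\le\mathsf D(P_1\|Q)$. Together with $\mu_j\le m$, this proves (7).

Applying (7) to the instances $\nu'$ of Section A.2 shows that $(m,n_1,n_j)\in\mathscr R_j$ for both $j$. Hence $\underline C<2$.

*Part (b): two environments.* Let $f=(-257,624,-367)$ on the three scores. Its means under $K$, $K_2^*$ and $K_3^*$ are $0$, $-1$ and $1$. Put

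$$\xi_2=\eta(1+f),\qquad\xi_3=\eta(1-f),\qquad\Phi_j(v)=\sum_uK(u)\log(1+v\xi_j(u)).$$

Then $\xi_j$ has mean zero under $K_j^*$, and $\Phi_j'(0)=\eta$. Fix $\eta\in(0,1)$ so small that $|\xi_j|\le\frac12$, each $\Phi_j$ is increasing on $[-1,1]$, and $(1+\xi_2)(1+\xi_3)\ge1+\eta$ at all three scores.

For $\theta\in(0,1)$ and $\epsilon>0$, define the environment $\mathcal H_j$ as follows.

- Observations are uniform on $[0,1]$. Each receives an independent hidden label, $+$ or $-$, with odds $\theta:1$.
- On a previously observed value, Solution 1 has score distribution $K_j^*(1+\xi_j)$ if the label is $+$, and $K_j^*(1-\theta\xi_j)$ if it is $-$. These average to $K_j^*$. On any other value, its score distribution is $K$.
- Solution $j$ outputs $y_j$ with probability $e^{-s_j-\epsilon}$ and zero otherwise. The other rival is unchanged.

We claim that an $\alpha$-correct procedure selects Solution 1 in $\mathcal H_j$ with probability at most $\alpha$. To see this, draw $J$ independent uniform points with independent labels. Form the instance whose input distribution is uniform on these points, with the label-dependent score distributions on them, $K$ elsewhere, and the rivals as in $\mathcal H_j$.

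As $J\to\infty$, the mean output of Solution 1 in this instance tends to $1-g_j$, while that of Solution $j$ is $(1-g_j)e^{-\epsilon}$. Thus, averaged over the draw, Solution 1 is selected with probability at most $\alpha+o(1)$.

The first $t$ steps in this random instance can be coupled with those in $\mathcal H_j$, unless one of two events occurs. The first is that a point is sampled twice, which has probability at most $t^2/J$. The second is that a point is submitted before it is observed, which has probability zero because the unobserved points are uniform and independent of the history. Letting $J\to\infty$ and then $t\to\infty$ proves the claim.

*Part (b): the information in a replication.* Consider an observation on which Solution 1 has already produced scores $U_1,\dots,U_t$. In $\mathcal H_j$, the posterior odds of label $+$ are $\theta\Lambda_j$, where

$$\Lambda_j=\prod_{l\le t}\frac{1+\xi_j(U_l)}{1-\theta\xi_j(U_l)}.$$

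The next score therefore has distribution $K_j^*\{1+v(\Lambda_j)\xi_j\}$, where $v(\Lambda)=\theta(\Lambda-1)/(1+\theta\Lambda)$ is increasing and lies in $(-1,1)$. This replication contributes $\kappa_j-\Phi_j(v(\Lambda_j))$ to (9). For $t=0$, the contribution is $\kappa_j$.

Suppose $t\ge1$. Since $\xi_2+\xi_3=2\eta$, we have $(1-\theta\xi_2)(1-\theta\xi_3)\le1$, and so $\Lambda_2\Lambda_3\ge1+\eta$. With $\Lambda_j'=\min(\Lambda_j,3)$, it follows that $\Lambda_2'+\Lambda_3'\ge2\sqrt{1+\eta}$. Monotonicity and Taylor's formula give, uniformly over histories,

$$\sum_{j=2}^3\Phi_j(v(\Lambda_j))\ge\sum_{j=2}^3\Phi_j(v(\Lambda_j'))\ge2\eta\theta\big(\sqrt{1+\eta}-1\big)-O(\theta^2).$$

Fix $\theta$ so small that the right side is positive. Choose the data price $c>0$ below both this value and $\kappa_2+\kappa_3$.

Now add the inequalities (9) for $\mathcal H_2$ and $\mathcal H_3$, assuming as before that the expected cost is finite. The steps contribute as follows.

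- Observations contribute zero, as do replications of Solution 1 on unobserved values.
- The first replication of Solution 1 on an observation contributes $\kappa_2+\kappa_3=s_1+c$. There are at most $M_1$ of these.
- Each later replication of Solution 1 on that observation contributes at most $\kappa_2+\kappa_3-c=s_1$.
- Each replication of Solution $j\in\{2,3\}$ contributes $s_j+\epsilon$.

Hence $2I_\alpha\le\mathrm E[\mathsf{Cost}]+\epsilon\,\mathrm E[N_2+N_3]$. Let $\epsilon\to0$. ∎
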